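\documentclass[letterpaper,10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\theoremstyle{definition}
\newtheorem*{remark}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Sp}{\mathbb{S}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cC}{\mathcal{C}}
\DeclareMathOperator{\Fix}{Fix}

\title{\bf Necessary and Sufficient Conditions for Flight Equilibria\\
in Two and Three Dimensions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
An aircraft can follow a reference velocity only if some orientation lets the thrust balance all the other forces. In longitudinal flight, two symmetries of the shape are known to guarantee such an orientation. This paper determines all the symmetries that do so, in the plane and in space, for the translational dynamics with thrust of unlimited intensity confined to a closed cone. An equilibrium orientation exists at each instant, for every reference velocity and every continuous, passive, steady aerodynamic model with a given symmetry group, if and only if the cone contains all the vectors fixed by the group. In space, the equilibria then contain a continuum. For spatial flight with reversible thrust along one axis, we also treat arbitrary shapes: an equilibrium exists exactly when the load across the airflow reaches a threshold. This threshold is bounded by the lift in flight along the thrust axis, and by the departure of the lift from central symmetry. Finally, for symmetric planar shapes with reversible thrust, we characterize the lift and drag coefficients that give an equilibrium for every thrust angle and every reference velocity.
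\end{abstract}

\section{Introduction}

Tail-sitters, ducted fans and winged multirotors may meet the air from any direction. Their maneuvers leave the vertical plane, and their thrust need not be aligned with any symmetry of the airframe. Before designing a controller for such a vehicle, one should know whether the state to be stabilized exists. This paper gives necessary and sufficient conditions for that existence, with no restriction on the angles of attack and sideslip.

For a rigid vehicle of mass $m$ in $\R^d$, with $d=2$ for longitudinal flight and $d=3$ for spatial flight, Newton's law reads
\begin{equation}\label{eq:newton}
m\dot v = F_a(v,R,t)+mg-RT .
\end{equation}
Here $v$ is the velocity, $R\in SO(d)$ the orientation, $F_a$ the aerodynamic force, $g\neq0$ the gravity vector, and $-T$ the thrust force in body coordinates. A \emph{trim condition} is a pair $(R,T)$ that satisfies \eqref{eq:newton} along the reference. Turning the body in order to point the thrust also changes the force to be balanced, so there may be no such pair.

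Trim conditions are usually computed numerically \cite{demarco}. Recent inversion methods for spatial flight impose zero sideslip and reduce the problem to a scalar equation for the angle of attack \cite{lu,franchi}. Pucci, Hamel, Morin and Samson \cite{phms} solve it explicitly for bodies of revolution about the thrust axis whose lift and drag obey a particular identity. The closest work to ours is that of Pucci \cite{pucci19} (see also \cite{pucci16}), which treats $d=2$ with general continuous coefficients. Its Theorem~1 gives two equilibria when a reversible thrust acts along an axis of symmetry, and one equilibrium with nonnegative thrust when the shape is bisymmetric. Its Theorem~2 gives a sufficient condition, related to stall, for symmetric shapes with an arbitrary thrust angle. The case $d=3$ is proposed there as future work.

Our main result replaces the two cases of \cite[Theorem~1]{pucci19} by one criterion, valid for $d=2$ and $d=3$. When $T$ ranges over a closed cone, a symmetry group guarantees trim for all the continuous passive models that it preserves if and only if its fixed vectors lie in the cone. For instance, a centre of symmetry, or two distinct axes of rotational symmetry, guarantee a spatial equilibrium with nonnegative thrust however the engine is pointed. No mirror plane is needed, so the result covers vehicles whose flight cannot be reduced to a plane. Two further theorems, both for reversible thrust along one axis, cover cases that symmetry does not settle. One gives a threshold condition for arbitrary shapes in space, with bounds for nearly symmetric ones. The other replaces the stall condition of \cite[Theorem~2]{pucci19} by a necessary and sufficient one.

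Section~\ref{sec:background} describes the model, and Section~\ref{sec:problem} formulates the existence question. The results are stated in Section~\ref{sec:existence}, and their limits are discussed in Section~\ref{sec:conclusions}. The Appendix contains the proofs.

\section{Background}\label{sec:background}

\subsection{Notation}
\begin{itemize}
\item $\Sp^{d-1}$ is the unit sphere of $\R^d$, $x^\perp$ is the subspace orthogonal to $x$, and $\R_+=[0,\infty)$.
\item $R$ maps body coordinates to inertial coordinates. For $d=2$, $S$ is the rotation by $\pi/2$.
\item $v_w(t)$ is the wind velocity, and $v_a=v-v_w$ is the air velocity.
\item $\cC\subset\R^d$ is the set of admissible values of $T$. It is a \emph{closed cone}: a closed set that contains a nonzero vector and satisfies $\R_+\cC=\cC$. It need not be convex.
\item For an engine along a body-fixed unit vector $k$, the thrust is \emph{reversible} if $\cC=\R k$ and \emph{unidirectional} if $\cC=\R_+k$. Larger cones describe thrust vectoring. We set $\Pi=I-kk^T$.
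\end{itemize}

\subsection{Aerodynamic forces}
As in \cite{phms,pucci19}, we use a steady model with fixed Reynolds and Mach numbers:
\begin{equation}\label{eq:aero}
F_a=k_a|v_a|^2RA(u),\qquad u=R^Tv_a/|v_a| ,
\end{equation}
with $k_a>0$, and $F_a=0$ if $v_a=0$. The \emph{aerodynamic model} $A:\Sp^{d-1}\to\R^d$ is assumed continuous throughout. It splits into lift and drag as
\[
A(u)=L(u)-c_D(u)u,\qquad L(u)\perp u ,
\]
and it is called \emph{passive} if $c_D>0$. For $d=2$ one has $L(u)=c_L(u)Su$, which gives the model of \cite{pucci19}.

\subsubsection{Symmetric shapes}
The isometries of a bounded shape have linear parts that form a closed subgroup $\cG$ of $O(d)$. Following \cite{pucci19}, we take the steady force to inherit the symmetry of the shape.

\begin{definition}
Let $\cG$ be a closed subgroup of $O(d)$. The model $A$ is \emph{$\cG$-symmetric} if $A(Qu)=QA(u)$ for all $Q\in\cG$ and all $u$. The \emph{fixed space} of $\cG$ is
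\[
\Fix(\cG):=\{x\in\R^d:\ Qx=x\ \ \forall Q\in\cG\}.
\]
\end{definition}

The symmetric shapes of \cite{pucci19} correspond to the group generated by one reflection of the plane, whose fixed space is the axis of symmetry. For the bisymmetric shapes of that paper one has $-I\in\cG$, so $\Fix(\cG)=\{0\}$.

\section{Problem statement}\label{sec:problem}

Let $v_r(t)$ be a differentiable reference velocity, and put $F_{gr}=mg-m\dot v_r$. Substituting $v=v_r$ in \eqref{eq:newton} leads to the following notion.

\begin{definition}
The set of \emph{equilibrium orientations} at time $t$ is
\[
\Theta(t):=\big\{R\in SO(d):\ R^T\big[F_{gr}(t)+F_a(v_r(t),R,t)\big]\in\cC\big\}.
\]
The vehicle is \emph{always trimmable} if $\Theta(t)\neq\emptyset$ for every reference velocity, wind and time.
\end{definition}

For $d=2$, the choices $\cC=\R k$ and $\cC=\R_+k$ give the sets $\Theta_{\vec v_r}$ and $\Theta^+_{\vec v_r}$ of \cite{pucci19}.

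Fix a time at which $v_r\ne v_w$. Let $q=k_a|v_r-v_w|^2$, let $u_r$ be the direction of $v_r-v_w$, and write
\begin{equation}\label{eq:loads}
F_{gr}=q(\lambda u_r+\mu n_r),\qquad n_r\perp u_r,\quad |n_r|=1 .
\end{equation}
For $d=2$ we take $n_r=Su_r$ and $\mu\in\R$. For $d=3$ we choose $n_r$ so that $\mu\ge0$. We call $\lambda$ the \emph{axial load} and $\mu$ the \emph{cross load}. Every such pair occurs, because $\dot v_r(t)$ can be chosen independently of $v_r(t)$. With $u=R^Tu_r$ and $n=R^Tn_r$, one has $R\in\Theta(t)$ if and only if
\begin{equation}\label{eq:Phi}
\Phi(u,n):=A(u)+\lambda u+\mu n\ \in\ \cC .
\end{equation}
The case $v_r=v_w$ has the same form, with $q=1$, any $u_r$, and $A$ replaced by $0$. The problem is to decide when \eqref{eq:Phi} has a solution.

\section{Existence of equilibrium orientations}\label{sec:existence}

Symmetry does not forbid a constant body-frame force along a vector of $\Fix(\cG)$. If the engine cannot oppose that force, trim may fail. The lemma below is the counterexample of \cite[Lemma~1]{pucci19}, written for a general group and cone.

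\begin{lemma}\label{lem:counter}
Let $b$ be a unit vector in $\Fix(\cG)\setminus\cC$. The model $A(u)=b-2u$ is passive and $\cG$-symmetric. In still air, it has no equilibrium orientation for a nonempty open set of constant reference velocities.
\end{lemma}

Our main theorem says that this is the only obstruction.

\begin{theorem}\label{th:main}
Let $d\in\{2,3\}$, let $\cG$ be a closed subgroup of $O(d)$, and let $\cC$ be a closed cone. The vehicle is always trimmable for every continuous, passive, $\cG$-symmetric model if and only if
\begin{equation}\label{eq:criterion}
\Fix(\cG)\subset\cC .
\end{equation}
When \eqref{eq:criterion} holds, the following is true for every continuous $\cG$-symmetric model, passive or not, and for every reference velocity, wind and time.
\begin{enumerate}
\item[i)] If $d=2$, then $\Theta(t)$ is nonempty. It has at least two elements if $\cC$ contains a line through the origin.
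\item[ii)] If $d=3$, then $\Theta(t)$ contains a continuum, that is, a compact connected set with more than one point.
\end{enumerate}
\end{theorem}

See the Appendix for the proofs. Item i) contains both parts of \cite[Theorem~1]{pucci19}. It also shows that a rotational symmetry of any order $p\ge2$ gives an equilibrium with nonnegative thrust. For a single engine in space, criterion \eqref{eq:criterion} yields Table~\ref{tab:classes}. The multiplicities cannot be raised. Indeed, for the sphere $A(u)=-u$ and $(\lambda,\mu)\ne(1,0)$, each ray of $\cC$ contributes exactly one orientation if $d=2$, and exactly one circle of orientations if $d=3$.

\begin{table}[t]
\centering
\begin{tabular}{p{0.44\linewidth}ccc}
\hline
Symmetry of the shape & $\Fix(\cG)$ & Reversible & Unidirectional\\
\hline
A centre, or a rotation axis reversed by another symmetry & $\{0\}$ & every $k$ & every $k$\\
A single rotation axis $\R b$, reversed by no symmetry & $\R b$ & $k=\pm b$ & none\\
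A single mirror plane, or no symmetry & plane or $\R^3$ & none & none\\
\hline
\end{tabular}
\caption{Thrust axes $k$ for which symmetry alone guarantees trim in space.}
\label{tab:classes}
\end{table}

The planar proofs of \cite{pucci19} use the intermediate value theorem. In space we argue differently. If the equilibria contained no continuum, the direction of the force would lift to the universal cover of a domain of $\Sp^2$, and this would give $\cG$ a fixed vector outside $\cC$. The tools are classical: see \cite{glo} for group actions and maps into aspherical spaces, and \cite[Section II.2]{bh} for the circumcentre form of Cartan's fixed point argument.

Real vehicles are not exactly symmetric, and conventional airplanes belong to the last row of the table. The next result therefore makes no assumption on the shape. For $d=3$, define
\begin{equation}\label{eq:mustar}
\mu_*(\lambda):=\min\big\{|z|:\ u\in\Sp^2,\ z\perp u,\ \Pi\big(A(u)+\lambda u+z\big)=0\big\}.
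\end{equation}
The admissible pairs $(u,z)$ form a closed set that contains $(k,-L(k))$, so the minimum exists.

\begin{theorem}\label{th:threshold}
Let $d=3$ and $\cC=\R k$, and let $A$ be any continuous model.
\begin{enumerate}
\item[i)] At nonzero airspeed, an equilibrium orientation exists if and only if $\mu\ge\mu_*(\lambda)$.
\item[ii)] For every $\lambda$,
\begin{equation}\label{eq:liftbound}
\mu_*(\lambda)\le\min\Big\{|L(k)|,\ |L(-k)|,\ \tfrac12\max_{u\in\Sp^2}|L(u)+L(-u)|\Big\}.
\end{equation}
\item[iii)] Let $A_0$ be a continuous $\cG$-symmetric model with $\max_u|A(u)-A_0(u)|\le\varepsilon$. Assume that $\Fix(\cG)=\{0\}$ and that the orbit $\cG k$ spans $\R^3$. Then, for every $\lambda$,
\[
\mu_*(\lambda)\le\frac{2\varepsilon}{\kappa},\qquad
\kappa:=\min_{u\in\Sp^2}\max_{Q\in\cG}|k\cdot Qu|>0 .
\]
\end{enumerate}
\end{theorem}

By item i), increasing the cross load never destroys spatial trim. Items ii) and iii) give exact equilibria for approximately symmetric vehicles, once the cross load exceeds a multiple of the asymmetry. Bound \eqref{eq:liftbound} is sharp: for $A(u)=\varepsilon b-2u$, with $b$ a unit vector orthogonal to $k$, its three terms and $\mu_*(2)$ all equal $\varepsilon$. A remark in the Appendix shows that, without the spanning condition, item iii) can fail for every constant.

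The drag does not appear in \eqref{eq:liftbound}. Thus a vehicle with reversible thrust is always trimmable in space if its lift is an odd function, or if its lift vanishes at just one of $k$ and $-k$. The corresponding planar observation in \cite{pucci19} uses zero lift in both directions. Because Theorem~\ref{th:threshold} needs no symmetry, it can also absorb the forces created by the torque actuators.

\begin{corollary}\label{cor:moments}
Let $d=3$ and $\cC=\R k$, with the thrust line passing through the centre of mass. Let the aerodynamic moment about that point be $k_a|v_a|^2M(u)$ in body coordinates, with $M$ continuous. Assume that the actuators can deliver any torque $\tau$, and that in doing so they add a continuous body-frame force $P(u,\tau)$ with $P(u,0)=0$. If $L$ and $M$ both vanish at $k$, or both vanish at $-k$, then for every constant reference velocity and constant wind there are a constant orientation, thrust and torque that balance all forces and moments.
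\end{corollary}

We return now to the plane, and to a symmetric shape whose thrust may be off the axis $\R b$. Define the angle of attack $\alpha$ and the thrust angle $\delta$ by
\[
u=\cos\alpha\,b-\sin\alpha\,Sb,\qquad -k=\cos\delta\,b+\sin\delta\,Sb .
\]
Symmetry means that $c_L(\alpha)$ is odd and $c_D(\alpha)$ is even. By Theorem~\ref{th:main}, existence for $\sin\delta\neq0$ depends on these coefficients. Put
\[
\chi(\alpha):=c_D(\alpha)-c_L(\alpha)\tan\alpha .
\]

\begin{theorem}\label{th:stall}
Let $d=2$ and $\cC=\R k$. Let $c_L$ and $c_D$ be continuous, with $c_L$ odd and $c_D$ even. The vehicle is always trimmable for every thrust angle $\delta$ if and only if
\begin{equation}\label{eq:exact}
c_L(\pi/2)=0\qquad\text{or}\qquad
\chi(\alpha_1)=\chi(\alpha_2)\ \text{ for some }\ 0\le\alpha_1<\tfrac\pi2<\alpha_2\le\pi .
\end{equation}
\end{theorem}

The hypotheses of \cite[Theorem~2]{pucci19} imply $\chi(0)<\chi(\pi)\le\chi(\alpha_s)$ for some $\alpha_s\in(0,\pi/2)$. They therefore give \eqref{eq:exact} with $\alpha_2=\pi$. Condition \eqref{eq:exact} is strictly weaker, since it also uses the other reversed-flow angles. For example, $c_L=\sin\alpha+2\sin2\alpha$ and $c_D=2-\cos\alpha$ give $\chi=2-1/\cos\alpha-4\sin^2\alpha$. Here $\chi\le1<\chi(\pi)$ on $[0,\pi/2)$, so the earlier test fails, whereas $\chi(0)=\chi(2\pi/3)=1$.

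\section{Conclusions}\label{sec:conclusions}

In the plane and in space, symmetry guarantees a translational equilibrium exactly when the thrust can oppose every force fixed by the symmetry group. With reversible thrust along one axis, spatial trim of an arbitrary shape is governed by a threshold on the cross load, and planar trim of a symmetric shape at all thrust angles is governed by the function $\chi$.

These results have limits. Necessity in Theorem~\ref{th:main} refers to the class of all continuous passive models; we do not claim that a physical flow realizes the counterexample. The thrust intensity is unbounded, and moments are treated only in Corollary~\ref{cor:moments}. Existence is asserted at each instant, and the equilibrium may have to jump along a time-varying reference, as \cite{pucci16} shows in the plane. Thrust saturation and unsteady aerodynamics are natural next steps.

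\section*{Appendix}

The proofs use the following classical facts.
\begin{enumerate}
\item[F1.] A compact metric space whose components are points has dimension at most $0$. So does a finite union $K$ of such subsets of a metric space, and then the \v Cech groups $\check H^j(K;\mathbb Q)$ vanish for $j\ge1$ \cite{hw}.
\item[F2.] If $K$ is a compact subset of a closed oriented $3$-manifold $V$, then $H_j(V,V\setminus K;\mathbb Q)\cong\check H^{3-j}(K;\mathbb Q)$ \cite[Section VI.8]{bredon}.
\item[F3.] A connected open proper subset of $\Sp^2$ has a free fundamental group \cite{as}. If it omits at least three points, it carries a unique complete conformal metric of curvature $-1$ \cite{ahlfors}.
\item[F4.] A nonempty finite subset of the Euclidean or hyperbolic plane lies in a unique closed ball of least radius \cite[Proposition II.2.7]{bh}. Every isometry that preserves the subset therefore fixes the centre of this ball.
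\item[F5.] A continuous odd map $\Sp^2\to\Sp^2$ has odd degree, and a continuous odd map $\Sp^2\to\R^2$ has a zero (Borsuk--Ulam) \cite[Section 2.B]{hatcher}.
\item[F6.] A closed subgroup of $SO(3)$ is trivial, or is a nontrivial group of rotations about one axis, or contains a dihedral group generated by a rotation of finite order $p\ge2$ and a half-turn about a perpendicular axis. This follows from the list of closed subgroups in \cite[Chapter XIII]{gss}.
\end{enumerate}

For $d=3$, let
\[
V:=\{(u,n)\in\Sp^2\times\Sp^2:\ u\perp n\}.
\]
The map $R\mapsto(R^Tu_r,R^Tn_r)$ is a homeomorphism from $SO(3)$ onto $V$, and it takes $\Theta(t)$ onto $\Phi^{-1}(\cC)$. Hence $V$ is a closed, connected, orientable $3$-manifold with $\pi_1(V)=\mathbb Z/2$. Every $Q\in O(3)$, whatever its determinant, acts on $V$ by $Q(u,n)=(Qu,Qn)$. If $A$ is $\cG$-symmetric, then
\begin{equation}\label{eq:equiv}
\Phi(Qx)=Q\Phi(x)\qquad\forall x\in V,\ \forall Q\in\cG .
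\end{equation}

\begin{lemma}\label{lem:groups}
A closed subgroup $\cG$ of $O(3)$ has a finite subgroup with the same fixed space. If $\Fix(\cG)=\{0\}$, then either $-I\in\cG$, or $\cG$ contains a rotation by $2\pi/p$, $p\ge2$, about an axis $\R b$ and an element $H$ with $Hb=-b$.
\end{lemma}

\begin{proof}
Apply F6 to $\cG^+=\cG\cap SO(3)$. If $\cG^+$ is trivial, then $\cG$ has at most two elements, and the only orthogonal involution without a nonzero fixed vector is $-I$. If $\cG^+$ contains a dihedral group as in F6, that finite group has fixed space $\{0\}$ and supplies both required elements.

Otherwise, $\cG^+$ consists of rotations about one axis $\R b$, and it contains a rotation by $2\pi/p$ for some $p\ge2$. Since $\cG^+$ is normal, every element of $\cG$ maps $b$ to $\pm b$. If all of them fix $b$, that rotation generates a finite group with fixed space $\R b=\Fix(\cG)$. If some $H\in\cG$ reverses $b$, then $\Fix(\cG)=\{0\}$ and the second assertion holds. For the first, only infinite $\cG$ needs attention. Then $\cG^+$ contains all rotations about $b$. As $\det H=-1$, the matrix $-H$ is one of them. Thus $\{\pm I\}\subset\cG$.
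\end{proof}

\section*{Proof of Lemma~\ref{lem:counter}}

The model is $\cG$-symmetric because $Qb=b$, and passive because $c_D(u)=2-b\cdot u\ge1$. For constant $v_r$ and $v_w=0$,
\[
R^T(F_{gr}+F_a)=k_a|v_r|^2b+R^T\big(mg-2k_a|v_r|v_r\big).
\]
This vector is outside $\cC$ for every $R$ as soon as
\[
\big|mg-2k_a|v_r|v_r\big|<k_a|v_r|^2\operatorname{dist}(b,\cC).
\]
The distance is positive since $\cC$ is closed. The inequality thus defines an open set, which contains the vertical descent with $2k_a|v_r|v_r=mg$. \qed

\section*{Proof of Theorem~\ref{th:main}}

If \eqref{eq:criterion} fails, then $\Fix(\cG)\setminus\cC$ contains a unit vector, and Lemma~\ref{lem:counter} applies. It remains to prove i) and ii) under \eqref{eq:criterion}. Passivity is not used, so the model $A=0$, and with it zero airspeed, is included.

\subsection*{Proof of item i)}

Orientations correspond bijectively to $u\in\Sp^1$, and we write $\Phi(u)=A(u)+\lambda u+\mu Su$.

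Suppose that $\cG$ contains a nontrivial rotation. Being closed, it contains the rotation $Q$ by $2\pi/p$ for some $p\ge2$. Since $Q$ commutes with $S$, one has $\Phi(Qu)=Q\Phi(u)$. If $\Phi(u)=0$ for some $u$, then $u$ and $Qu$ are two equilibria. Otherwise, let $\varphi(\beta)$ be a continuous argument of $\Phi(\cos\beta,\sin\beta)$, $\beta\in\R$. There is an integer $j$, constant by continuity, such that
\[
\varphi(\beta+2\pi/p)=\varphi(\beta)+2\pi/p+2\pi j .
\]
The winding number of $\Phi$ is therefore $1+pj\neq0$, and $\Phi/|\Phi|$ is onto. Each ray of $\cC$ gives an equilibrium, and distinct rays give distinct equilibria.

If $\cG$ has no nontrivial rotation, it is trivial or generated by one reflection. In the first case $\cC=\R^2$, and every orientation is an equilibrium. The second is the case of \cite[Theorem~1, item i)]{pucci19}, whose argument we recall. The axis $\R b$ lies in $\cC$, and $A(\pm b)\in\R b$. The function $f(u)=Sb\cdot\Phi(u)$ thus satisfies $f(\pm b)=\pm\mu$. It vanishes at $\pm b$ if $\mu=0$, and inside each of the two arcs joining these points otherwise. At its zeros, $\Phi\in\R b\subset\cC$.

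\subsection*{Proof of item ii)}

By Lemma~\ref{lem:groups} we may assume that $\cG$ is finite. Suppose that the compact set $Z=\Phi^{-1}(\cC)$ contains no continuum. Then it is empty, or all its components are points.

\emph{Step 1: removing the equilibria.} Put
\[
K=\bigcup_{Q\in\cG}QZ,\qquad X=V\setminus K .
\]
The set $X$ is open and $\cG$-invariant. By F1 and F2, $H_j(V,X;\mathbb Q)=0$ for $j=0,1,2$. The exact sequence of the pair gives $H_j(X;\mathbb Q)\cong H_j(V;\mathbb Q)$ for $j=0,1$. Hence $X$ is nonempty and connected, and
\begin{equation}\label{eq:H1}
H_1(X;\mathbb Q)=0 .
\end{equation}

\emph{Step 2: the direction of the force.} Let $E=\Sp^2\cap\bigcup_{Q\in\cG}Q\cC$. This set is nonempty, closed and $\cG$-invariant. By \eqref{eq:criterion}, it contains every unit vector fixed by $\cG$. By \eqref{eq:equiv}, and since $0\in\cC$, the map
\[
\phi=\Phi/|\Phi|:\ X\to\Sp^2\setminus E
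\]
is well defined, continuous, and commutes with $\cG$. Its image is connected and invariant. So the component $\Omega$ of $\Sp^2\setminus E$ that contains the image is invariant too.

\emph{Step 3: an invariant metric.} If $E$ has at least three points, give $\Omega$ the metric of F3. Elements of $O(3)$ preserve angles on $\Sp^2$, so by uniqueness $\cG$ preserves this metric.

If $E$ has one or two points, their sum $s$ is fixed by $\cG$. Were $s\ne0$, both $\pm s/|s|$ would belong to $E$ and exhaust it, which gives $s=0$. Hence $s=0$, and $E=\{\pm b\}$ for some $b$. Give $\Omega=\Sp^2\setminus\{\pm b\}$ the round metric tensor divided, at the point $y$, by $1-(b\cdot y)^2$. This is the complete flat metric of the Mercator cylinder. It is invariant because $Qb=\pm b$ for $Q\in\cG$.

In both cases $\cG$ acts on $\Omega$ by isometries, and the universal cover $\rho:\widetilde\Omega\to\Omega$ is the hyperbolic or the Euclidean plane.

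\emph{Step 4: lifting.} The group $\phi_*\pi_1(X)$ is a subgroup of a free group by F3, so it is free. If it were nontrivial, $\pi_1(X)$ would map onto $\mathbb Z$, contrary to \eqref{eq:H1}. So $\phi$ has a continuous lift $\tilde\phi:X\to\widetilde\Omega$.

Fix $x_0\in X$. For $Q\in\cG$ one has $\rho(\tilde\phi(Qx_0))=Q\rho(\tilde\phi(x_0))$. Hence $Q$ lifts to an isometry $\widetilde Q$ of $\widetilde\Omega$ with
\[
\rho\circ\widetilde Q=Q\circ\rho,\qquad \widetilde Q(\tilde\phi(x_0))=\tilde\phi(Qx_0).
\]
The maps $\widetilde Q\circ\tilde\phi$ and $\tilde\phi\circ Q$ both lift $Q\circ\phi$, and they agree at $x_0$. Since $X$ is connected, they are equal.

\emph{Step 5: a fixed vector.} By Step 4, each $\widetilde Q$ preserves the finite set $\tilde\phi(\cG x_0)$. By F4, they all fix one point $\tilde y\in\widetilde\Omega$. Then $\rho(\tilde y)\in\Omega$ is a unit vector fixed by $\cG$. By Step 2 it belongs to $E$, which is disjoint from $\Omega$. This contradiction proves item ii). \qed

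\section*{Proof of Theorem~\ref{th:threshold}}

Fix $\lambda$, and write $B(u)=A(u)+\lambda u$ and $\mu_*=\mu_*(\lambda)$. If $\mu_*>0$, then $z=0$ is never admissible in \eqref{eq:mustar}, so $\Pi B$ has no zero.

\subsection*{Proof of item i)}

An equilibrium $(u,n)$ gives the admissible pair $(u,\mu n)$, so $\mu\ge\mu_*$.

Conversely, let $(u,z_0)$ attain the minimum. The affine map
\[
\ell:u^\perp\to k^\perp,\qquad \ell(z)=\Pi(B(u)+z),
\]
vanishes at $z_0$, and any zero of norm $\mu$ gives an equilibrium. This settles the case $\mu=\mu_*$. Let $\mu>\mu_*$. If $u\cdot k=0$, then $\ell$ vanishes on the line $z_0+\R k\subset u^\perp$, which meets the circle $|z|=\mu$.

If $u\cdot k\ne0$, then $\ell$ is bijective and its zero is inside that circle. As $n$ runs round the unit circle of $u^\perp$, the loop $\Pi\Phi(u,n)=\ell(\mu n)$ thus has winding number $\pm1$. If there were no equilibrium, $\Pi\Phi$ would map $V$ into $k^\perp\setminus\{0\}$. It would then induce a nonzero homomorphism from $\pi_1(V)=\mathbb Z/2$ to $\mathbb Z$, which is impossible.

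\subsection*{Proof of item ii)}

The pairs $(\pm k,-L(\pm k))$ are admissible, which gives the first two bounds. For the third, assume $\mu_*>0$. Let $w(\psi)$ be the unit vector of polar angle $\psi$ in the plane $k^\perp$. Since $\Sp^2$ is simply connected, there are continuous real functions $r>0$ and $\psi$ on $\Sp^2$ with $\Pi B(u)=r(u)w(\psi(u))$. The map
\[
u\longmapsto\Big(\psi(u)-\psi(-u),\ \ u\cdot w\big(\tfrac12[\psi(u)+\psi(-u)]\big)\Big)
\]
is odd, so by F5 it vanishes at some $u$. There, $w_0:=w(\psi(u))=w(\psi(-u))$ is orthogonal to both $u$ and $k$. The pairs $(\pm u,-r(\pm u)w_0)$ are therefore admissible, and
\[
\mu_*\le r(\pm u)=w_0\cdot B(\pm u)=w_0\cdot L(\pm u).
\]
Adding the two inequalities gives $2\mu_*\le|L(u)+L(-u)|$.

\subsection*{Proof of item iii)}

We first show that a continuous map $f:\Sp^2\to\Sp^2$ commuting with $\cG$ has nonzero degree. This is an instance of the classical congruences for equivariant degrees \cite{dieck}, and we include the short argument.

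If $-I\in\cG$, use F5. Otherwise take $b$, $H$ and the rotation $Q$ by $2\pi/p$ from Lemma~\ref{lem:groups}. The point $f(b)$ is fixed by $Q$, so it is $\pm b$. Replacing $f$ by $-f$ if needed, assume $f(b)=b$. Then $f(-b)=Hf(b)=-b$. Let $c$ be a meridian from $-b$ to $b$, viewed as an integral singular $1$-chain. Let $\sigma$ be a $2$-chain filling the lune between $c$ and $Qc$, so that $\partial\sigma=Qc-c$ and $\Sigma=\sum_{j=0}^{p-1}Q^j\sigma$ is a fundamental cycle. The chain $fc-c$ is a cycle, hence equal to $\partial\eta$ for some $2$-chain $\eta$. Since $f$ commutes with $Q$, the chain
\[
\zeta=f\sigma-\sigma-(Q\eta-\eta)
\]
is a cycle, and $\sum_{j=0}^{p-1}Q^j\zeta=f\Sigma-\Sigma$. Rotations act trivially on $H_2(\Sp^2;\mathbb Z)$, so $(\deg f-1)[\Sigma]=p[\zeta]$. Thus $\deg f\equiv1\pmod p$, and $\deg f\ne0$.

Next, $\kappa>0$ by compactness, because no unit vector is orthogonal to all of $\cG k$. If $k\cdot u\neq0$, the vector
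\[
z=-\Pi B(u)+\frac{u\cdot\Pi B(u)}{k\cdot u}\,k
\]
makes $(u,z)$ admissible. Since $(u\cdot\Pi B)^2\le(1-(k\cdot u)^2)|\Pi B|^2$, it satisfies $|z|\le|\Pi B(u)|/|k\cdot u|$. Consequently
\[
|B(u)|\ge\mu_*|k\cdot u|\qquad\forall u\in\Sp^2 .
\]
Suppose that $\kappa\mu_*>2\varepsilon$, and put $B_0(u)=A_0(u)+\lambda u$. Given $u$, choose $Q\in\cG$ with $|k\cdot Qu|\ge\kappa$. Then
\[
|B_0(u)|=|B_0(Qu)|\ge|B(Qu)|-\varepsilon\ge\kappa\mu_*-\varepsilon>\varepsilon .
\]
The segment from $B_0(u)$ to $B(u)$ therefore avoids $0$, so $B_0/|B_0|$ and $B/|B|$ have the same degree. The first map commutes with $\cG$ and has nonzero degree. The second omits $k$, because $\mu_*>0$, and has degree zero. This is a contradiction. \qed

\begin{remark}
Without the spanning condition, there need not be any bound $\mu_*\le c\,\varepsilon$ with $c$ depending only on $\cG$ and $k$. Take $k=(1,0,0)$, and let $\cG$ be generated by $u\mapsto(u_2,u_1,-u_3)$ and $u\mapsto(-u_1,-u_2,u_3)$. Then $\Fix(\cG)=\{0\}$. For $\varepsilon>0$ set
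\[
A_0(u)=\varepsilon^{-1}\big(4u_1,\ 4u_2,\ u_1^2-u_2^2\big)-\lambda u,\qquad A=A_0+(0,0,\varepsilon),
\]
with $\lambda$ large enough to make both models passive. The model $A_0$ is $\cG$-symmetric. Let $z\perp u$ and $|z|\le1$, so that $|z_3|\le|u_1|+|u_2|$. If the second component of $A(u)+\lambda u+z$ vanishes, then $|u_2|\le\varepsilon/4$. The third component is then at least
\[
\varepsilon+\Big(\frac{u_1^2}{\varepsilon}-|u_1|\Big)-\frac{u_2^2}{\varepsilon}-|u_2|
\ \ge\ \varepsilon\Big(1-\frac14-\frac1{16}-\frac14\Big)>0 .
\]
Hence $\mu_*(\lambda)>1$, however small $\varepsilon$ is.
\end{remark}

\section*{Proof of Corollary~\ref{cor:moments}}

At zero airspeed, take $\tau=0$ and a vertical thrust axis. Otherwise, at a constant orientation the moments balance exactly when $\tau=-qM(u)$. With this torque, the force balance is \eqref{eq:Phi} for the continuous model
\[
\widehat A(u)=A(u)+q^{-1}P\big(u,-qM(u)\big).
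\]
By assumption, the lift of $\widehat A$ vanishes at $k$ or at $-k$. Its threshold is zero by \eqref{eq:liftbound}, so item i) of Theorem~\ref{th:threshold} gives an equilibrium. None of the data depends on time. \qed

\section*{Proof of Theorem~\ref{th:stall}}

At zero airspeed it suffices to align the thrust axis with $F_{gr}$, so assume that the airspeed is nonzero. One has $Su=\sin\alpha\,b+\cos\alpha\,Sb$, and therefore $A=-c_Xb+c_NSb$ with
\[
c_X=c_D\cos\alpha-c_L\sin\alpha,\qquad c_N=c_L\cos\alpha+c_D\sin\alpha .
\]
The function $c_X$ is even and $c_N$ is odd. Equilibria are the zeros of the component of $\Phi$ along $-\sin\delta\,b+\cos\delta\,Sb$, which is
\[
f(\alpha)=\sin\delta\,\big[c_X(\alpha)-\lambda\cos\alpha-\mu\sin\alpha\big]
+\cos\delta\,\big[c_N(\alpha)-\lambda\sin\alpha+\mu\cos\alpha\big].
\]
For $a\in\R$, let $h_a(\alpha)=c_X(\alpha)-a\cos\alpha$. Then
\begin{equation}\label{eq:h}
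h_a(\pi/2)=-c_L(\pi/2),\qquad h_a(\alpha)=[\chi(\alpha)-a]\cos\alpha\quad\text{if }\cos\alpha\ne0 .
\end{equation}

Assume \eqref{eq:exact}. If $\sin\delta=0$, Theorem~\ref{th:main} applies. Otherwise we compare opposite angles of attack, as in the proof of \cite[Theorem~2]{pucci19}. With $a=\lambda-\mu\cot\delta$,
\[
f(\alpha)+f(-\alpha)=2\sin\delta\;h_a(\alpha).
\]
By \eqref{eq:exact} and \eqref{eq:h}, either $h_a(\pi/2)=0$ or
\[
h_a(\alpha_1)h_a(\alpha_2)=[\chi(\alpha_1)-a]^2\cos\alpha_1\cos\alpha_2\le0 .
\]
In both cases $h_a$ has a zero $\bar\alpha\in[0,\pi]$. Then $f(-\bar\alpha)=-f(\bar\alpha)$, so $f$ vanishes in $[-\bar\alpha,\bar\alpha]$.

Assume now that \eqref{eq:exact} fails. Since $c_L(\pi/2)\ne0$, one has $|\chi(\alpha)|\to\infty$ as $\alpha\to\pi/2$. The sets $\chi([0,\pi/2))$ and $\chi((\pi/2,\pi])$ are therefore closed. They are also nonempty and disjoint, so they do not cover $\R$. Choose $\lambda$ outside both, and take $\mu=0$ and $\delta=\pi/2$. Then $f=h_\lambda$, which has no zero on $[0,\pi]$ by \eqref{eq:h}. As $h_\lambda$ is even and $2\pi$-periodic, there is no equilibrium orientation. \qed

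\end{document}
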